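\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\tilde{b}}
\newcommand{\bv}{\underline{\tilde{b}}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\equaldist}{\stackrel{d}{=}}
\newcommand{\limdist}{\stackrel{d}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the heavy-traffic queue-length limit\\ for roving server networks with Poisson arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the heavy-traffic (HT) theorem of Boon, Van der Mei and Winands for open queueing networks with one cyclically roving server. Arrivals are Poisson, service times have positive means and finite variances, and the total switch-over time has a finite positive mean. The theorem says that each scaled steady-state queue length converges to a Gamma variable times an independent mixture of uniform variables. The original proof rests on a limit theorem for nearly critical multi-type branching processes. We use instead one telescoping identity for a single visit. To first order it yields the fluid trajectory and the uniform factor. To second order it yields a linear differential equation for the transform of the Gamma factor. The same argument gives the joint limit of all queue lengths under any mixture of gated and exhaustive service, provided that the traffic is not confined to one exhaustive queue.
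\end{abstract}

\section{Introduction}

This paper is concerned with the queue lengths in a heavily loaded roving server network. One server attends $N$ queues in cyclic order, gives each of them gated or exhaustive service, and needs a switch-over time to move on. A customer who has been served may leave or may join a queue again. The model, analysed by Sidi, Levy and Fuhrmann \cite{sidi}, includes polling systems, tandem queues with a shared server, and queues with feedback.

At a fixed load $\rho<1$ the queue-length distributions are in general available only through recursively defined transforms. As $\rho\uparrow1$ they take a simple form, predicted by the averaging principle of Coffman, Puhalskii and Reiman \cite{coffman95,coffman98}: within a cycle the queues follow a deterministic trajectory, and only the scale of this trajectory is random. Boon, Van der Mei and Winands \cite{bmw}, following their announcement \cite{bmw11}, worked out this prediction for roving server networks. For renewal arrivals, and for waiting-time and path-time distributions, they state their HT results as conjectures. Their main theorem \cite[Theorem A.1]{bmw} is the queue-length limit under Poisson arrivals, and it is the subject of the present paper.

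Several methods lead to limits of this kind. For polling systems without routing, one can take limits in expressions for the delay distribution or in the descendant set approach \cite{vdmei99,olsen}. Van der Mei \cite{vdmei07} gave a general method, which combines the branching structure found by Resing \cite{resing} with Quine's theorem \cite{quine} on nearly critical multi-type branching processes with immigration. Besides Quine's theorem, it requires the eigenvectors of the mean offspring matrix, the derivative of its largest eigenvalue with respect to $\rho$, and a quadratic form in the second derivatives of the offspring functions. The proof in \cite{bmw} follows this method, is written for gated service, and refers to \cite{vdmei07} for the way to do the last two computations. Abidini, Dorsman and Resing \cite{abidini} give more direct proofs of some of these steps, and obtain joint distributions at arbitrary epochs, for a polling model with retrials. They too rely on Quine's theorem.

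The contribution of this paper is a proof that needs no branching-process theory and no perturbation of eigenvalues. We start from Eisenberg's balance relation for one visit \cite{eisenberg,bkk} and expand it in $1-\rho$, in the spirit of the transform methods of \cite{bdm,hlm}. The key is to include one extra variable, which marks the customers in front of the gate. One choice of this variable shows that the limiting queue-length vector at a visit beginning lies on a ray. Varying it then determines the distribution within a visit, and this turns the balance of total work into a first-order differential equation. The only variance to be computed is that of the change in work during one service. Gated and exhaustive queues are treated together, and the joint distribution comes at no extra cost.

Section \ref{sect:model} describes the model. Section \ref{sect:ht} introduces the fluid trajectory and states the theorem, which is proved in Section \ref{sect:proof}. Section \ref{sect:example} gives an example, and Section \ref{sect:concl} concludes.

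\section{Model and notation}\label{sect:model}

We keep to the notation of \cite{bmw} where possible. The queues are $Q_1,\dots,Q_N$, with $N\geq2$ and indices read modulo $N$. External customers join $Q_i$ in a Poisson stream of rate $\lambda_i\geq0$. A service time $B_i$ at $Q_i$ has mean $b_i>0$ and finite variance. After this service the customer moves to $Q_j$ with probability $p_{i,j}$ and leaves with probability $p_{i,0}$. The network is open: from any queue, a customer leaves after finitely many services almost surely. The switch-over time $R_i$ from $Q_i$ to $Q_{i+1}$ has mean $r_i$, and $r:=\sum_i r_i\in(0,\infty)$. Arrival streams, service times, switch-over times and routing decisions are all independent.

A visit $V_k$ to a \emph{gated} queue $Q_k$ consists of one service for each customer found there at the start of the visit. A visit to an \emph{exhaustive} queue lasts until that queue is empty. Each queue has one of these two disciplines. We exclude the case where all traffic is confined to a single exhaustive queue, since the Gamma distribution in the theorem is then undefined.

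The total arrival rates solve $\gamma_i=\lambda_i+\sum_k\gamma_kp_{k,i}$, and the loads are $\rho_i:=\gamma_ib_i$ and $\rho:=\sum_i\rho_i$. We let $\rho\uparrow1$ by taking $\lambda_i=\rho\hat\lambda_i$ with all other data fixed. A hat denotes the value at $\rho=1$, and
\[
\eps:=1-\rho .
\]
Vectors are underlined, $\ul e_1,\dots,\ul e_N$ are the unit vectors, and $\ul e_0:=\ul 0$. The traffic equations are equivalent to
\begin{equation}\label{traffic}
\sum_{k=1}^N\hat\gamma_k\Big(y_k-\sum_{j=1}^Np_{k,j}y_j\Big)=\ul{\hat\lambda}\cdot\ul y\qquad\text{for all }\ul y\in\mathbb R^N .
\end{equation}
Let $\Bt_i$ be the total service time, up to departure from the network, of a customer who joins $Q_i$. Its mean $\bt_i$ satisfies $\bt_i=b_i+\sum_jp_{i,j}\bt_j$, so \eqref{traffic} gives $\ul{\hat\lambda}\cdot\bv=1$. We call $\bv\cdot\ul y$ the \emph{work} of a queue-length vector $\ul y$, and we put
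\[
\sigma^2:=\sum_{i=1}^N\hat\lambda_i\,\E[\Bt_i^2]\in(0,\infty).
\]

\section{HT asymptotics}\label{sect:ht}

\subsection{Fluid model}

\paragraph{Amount of fluid.}
At $\rho=1$, one service at $Q_k$ changes the queue lengths on average by the vector $\ul d_k$ with components
\[
d_{i,k}:=\hat\lambda_ib_k+p_{k,i}-1_{\{i=k\}} .
\]
Put $a_k:=1$ if $Q_k$ is gated and $a_k:=-d_{k,k}$ if $Q_k$ is exhaustive. In the fluid model of \cite{bmw}, $Q_i$ is fed at rate $\hat\gamma_{i,j}:=\hat\lambda_i+p_{j,i}/b_j$ during $V_j$, which takes a fraction $\hat\rho_j$ of the cycle. For a cycle of unit length, the state $\ul x_k$ at the beginning of $V_k$ has components
\begin{equation}\label{xdef}
x_{i,k}:=\begin{cases}
\sum_{j=i}^{k-1}\hat\rho_j\hat\gamma_{i,j}&\text{if $Q_i$ is gated},\\[1ex]
\sum_{j=i+1}^{k-1}\hat\rho_j\hat\gamma_{i,j}&\text{if $Q_i$ is exhaustive},
\end{cases}
\qquad k=i+1,\dots,i+N .
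\end{equation}
We need three properties:
\begin{equation}\label{fluid}
x_{k,k}=\hat\gamma_ka_k,\qquad \ul x_{k+1}=\ul x_k+\hat\gamma_k\ul d_k,\qquad \bv\cdot\ul d_k=0 .
\end{equation}
The first two follow from $\sum_j\hat\rho_j\hat\gamma_{i,j}=\hat\gamma_i$ and $\hat\rho_k\hat\gamma_{i,k}=\hat\gamma_k(d_{i,k}+1_{\{i=k\}})$. The third follows from $\ul{\hat\lambda}\cdot\bv=1$ and the equation for $\bt_k$.

\paragraph{Workload.}
By \eqref{fluid}, the work
\[
\delta:=\bv\cdot\ul x_k
\]
does not depend on $k$. For an exhaustive queue we have $\bt_ka_k=\sum_{i\neq k}\bt_i(\hat\lambda_ib_k+p_{k,i})$, which vanishes only in the excluded case. Hence all $a_k$ are positive, and so is $\delta\geq\max_k\bt_k\hat\gamma_ka_k$.

\subsection{Original model}

In steady state, let $\ul X_k=(X_{1,k},\dots,X_{N,k})$ be the queue-length vector at the beginning of $V_k$. Let $\ul L$ be the queue-length vector at an arbitrary epoch, and let $K$ be the index of the queue then being visited, with $K=0$ during switch-overs.

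\begin{theorem}\label{main}
For the network with Poisson arrivals of Section \ref{sect:model}, put $\mu:=2/\sigma^2$ and $\alpha:=r\delta\mu$. As $\rho\uparrow1$,
\[
\big(K,\,(1-\rho)\ul L\big)\limdist\Big(\hat K,\ \Gamma\times\big((1-U)\ul x_{\hat K}+U\ul x_{\hat K+1}\big)\Big).
\]
Here $\hat K$, $U$ and $\Gamma$ are independent, $\P(\hat K=k)=\hat\rho_k$, $U$ is uniform on $[0,1]$, and $\Gamma$ is Gamma distributed with shape $\alpha+1$ and rate $\delta\mu$. In particular, with $\mathcal L^{\textit{fluid}}_{i,k}:=(1-U)x_{i,k}+Ux_{i,k+1}$,
\begin{equation}\label{marginal}
(1-\rho)L_i\limdist\Gamma\times\mathcal L^{\textit{fluid}}_{i,k}\qquad\text{w.p. }\hat\rho_k,\quad k=1,\dots,N.
\end{equation}
Moreover, $(1-\rho)\ul X_k\limdist\Lambda\,\ul x_k$, where $\Lambda$ is Gamma distributed with shape $\alpha$ and rate $\delta\mu$.
\end{theorem}

\begin{remark}
Statement \eqref{marginal} is \cite[Theorem A.1]{bmw}. The uniform variables are those of \cite[Sections 3.1 and 3.2]{bmw}. The constant $\delta$ is defined there as the average fluid work $\sum_k\hat\rho_k\,\bv\cdot(\ul x_k+\ul x_{k+1})/2$, which equals ours, and the mean residual total service time $\bt^{\textit{res}}$ used there equals $\sigma^2/2$. The arXiv version prints $\mu=\bt^{\textit{res}}$. This is a misprint for $1/\bt^{\textit{res}}$, as its Conjecture 3.2 and the transforms in its Step 8 show.
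\end{remark}

\section{Proof for Poisson arrivals}\label{sect:proof}

After some preliminaries, the proof has five steps. Step 1 gives the balance equation, Steps 2 and 3 use it to first order in $\eps$, and Step 4 uses it to second order. Step 5 passes to an arbitrary epoch.

\paragraph{Preliminaries.}
Let $\ul A(\tau)$ count the external arrivals in $\tau$ time units. A switch-over adds $\ul A(R_k)$ to the queue-length vector, and a service at $Q_k$ adds
\[
\ul D_k:=\ul A(B_k)+\ul e_{J_k}-\ul e_k,\qquad\text{where }\P(J_k=j)=p_{k,j},\quad j=0,\dots,N.
\]
Each such increment is drawn independently of the past. The mean changes in work are
\begin{equation}\label{drift}
\E[\bv\cdot\ul A(R_k)]=\rho r_k,\qquad \E[\bv\cdot\ul D_k]=-\eps b_k .
\end{equation}
Let $T_k$ be the number of services in $V_k$, and let $C$ be the cycle time. The following facts are standard (cf.\ \cite{sidi}); we prove them for completeness.

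\begin{lemma}\label{means}
For $\rho<1$, the Markov chain of queue lengths at the beginnings of $V_1$ has a unique stationary distribution. Under it, $\E[C]=r/\eps$ and $\E[X_{i,k}]\leq\E[T_i]=\gamma_ir/\eps$.
\end{lemma}

\begin{proof}
Start a cycle in state $\ul y$ and put $h(\ul y):=\sum_kb_k\E_{\ul y}[T_k]$, so that $h(\ul y)\geq\sum_kb_ky_k$. Stop after $n$ services or at the end of the cycle, whichever comes first, and let $n\to\infty$. As work is nonnegative, \eqref{drift} gives $\eps h(\ul y)\leq\bv\cdot\ul y+\rho r<\infty$. By Wald's identity the mean change in work over the cycle is then $\rho r-\eps h(\ul y)$, which is below $-1$ outside a finite set. The empty state can be reached from every state, so Foster's criterion gives a unique stationary distribution. Averaging the mean change over many cycles and applying Fatou's lemma gives $\eps\E[h(\ul X_1)]\leq\rho r$. Thus $\ul X_1$ and all $T_k$ have finite means.

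Over a stationary cycle each queue length has mean change zero. Wald's identity therefore gives $\E[T_i]=\lambda_i\E[C]+\sum_k\E[T_k]p_{k,i}$, with $\E[C]=r+\sum_kb_k\E[T_k]$. Hence $\E[T_i]=\gamma_i\E[C]$ and $\E[C]=r+\rho\E[C]$. Finally, $X_{i,k}$ is at most the number of services in the next visit to $Q_i$.
\end{proof}

From now on the cycles are stationary. The distribution at an arbitrary epoch is, as usual, the long-run time average, given by the cycle formula
\begin{equation}\label{cycle}
\E\big[f(\ul L)1_{\{K=k\}}\big]=\frac{1}{\E[C]}\,\E\int_{V_k}f(\ul L(\tau))\,d\tau,\qquad k=1,\dots,N.
\end{equation}

\paragraph{Step 1: A balance equation for one visit.}
Fix $k$. After $m$ services of $V_k$, let $\ul Z_m$ be the queue-length vector and $G_m$ the number of customers in front of the gate. That is, $G_m:=X_{k,k}-m$ if $Q_k$ is gated, and $G_m$ is the length of $Q_k$ if it is exhaustive. In both cases $G_0=X_{k,k}$, the visit ends when $G_m$ reaches $0$, and $G_m$ never exceeds the length of $Q_k$. A service adds $(\ul D_k,\Delta_k)$ to $(\ul Z_m,G_m)$, where $\Delta_k$ is $-1$ or the $k$-th component of $\ul D_k$, respectively. Thus $\E[\ul D_k]\to\ul d_k$ and $\E[\Delta_k]\to-a_k$ as $\rho\uparrow1$.

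For $\ul s\geq\ul 0$ and $t\geq-s_k$ define
\[
F_k(\ul s):=\E\big[e^{-\eps\ul s\cdot\ul X_k}\big],\qquad
\bar F_k(\ul s):=\E\big[e^{-\eps\ul s\cdot\ul Z_{T_k}}\big],\qquad
H_k(\ul s,t):=\eps\,\E\sum_{m=0}^{T_k-1}e^{-\eps(\ul s\cdot\ul Z_m+tG_m)} .
\]
The summands lie in $[0,1]$, so $0\leq H_k\leq\hat\gamma_kr$ by Lemma \ref{means}. Also, $H_k$ is nonincreasing in $t$.

Add up the increments of $e^{-\eps(\ul s\cdot\ul Z_m+tG_m)}$ over the visit, and take expectations term by term, as we may since $\E[T_k]<\infty$. Given $T_k>m$, the next increment of $(\ul Z_m,G_m)$ is an independent copy of $(\ul D_k,\Delta_k)$. We obtain the balance equation
\begin{equation}\label{balance}
\bar F_k(\ul s)-F_k(\ul s+t\ul e_k)=H_k(\ul s,t)\,\frac{\E\big[e^{-\eps(\ul s\cdot\ul D_k+t\Delta_k)}\big]-1}{\eps}.
\end{equation}
For the switch-over that follows we have $F_{k+1}(\ul s)=\bar F_k(\ul s)\,\E[e^{-\eps\ul s\cdot\ul A(R_k)}]$.

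To expand in $\eps$, realise the arrivals as $\ul A(\tau)=\ul{\hat A}(\rho\tau)$. Then $\ul s\cdot\ul D_k+t\Delta_k$ converges almost surely as $\rho\uparrow1$, is bounded below by a constant, and is dominated by a fixed square-integrable variable. Dominated convergence therefore justifies Taylor expansion of the exponential in \eqref{balance} up to second order. Likewise $0\leq\ul s\cdot\ul A(R_k)\leq\ul s\cdot\ul{\hat A}(R_k)$ justifies a first-order expansion for the switch-over. For fixed $(\ul s,t)$ we get
\begin{align}
\bar F_k(\ul s)-F_k(\ul s+t\ul e_k)&=H_k(\ul s,t)\,(ta_k-\ul s\cdot\ul d_k)+o(1),\label{first}\\
\bar F_k(\ul s)-F_{k+1}(\ul s)&=\eps\,\bar F_k(\ul s)\,r_k\,\ul s\cdot\ul{\hat\lambda}+o(\eps).\label{switch}
\end{align}

\paragraph{Step 2: The queue-length vector at visit beginnings.}
By Lemma \ref{means} the vectors $\eps\ul X_k$ have bounded means, so they are tight. It therefore suffices to prove the theorem along any sequence $\rho\uparrow1$ on which $\eps\ul X_k\limdist\ul\xi_k$ for all $k$. We fix such a sequence. The limits have finite means by Fatou's lemma.

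In \eqref{first} choose $t=\ul s\cdot\ul d_k/a_k$. This satisfies $t\geq-s_k$, because $d_{k,k}\geq-a_k$ and $d_{i,k}\geq0$ for $i\neq k$. The right-hand side then tends to zero. Together with \eqref{switch} this gives $\E[e^{-\ul s\cdot\ul\xi_{k+1}}]=\E[e^{-(\ul s+t\ul e_k)\cdot\ul\xi_k}]$ for all $\ul s\geq\ul 0$, that is,
\begin{equation}\label{motion}
\ul\xi_{k+1}\equaldist M_k\ul\xi_k,\qquad\text{where }M_k\ul y:=\ul y+\frac{y_k}{a_k}\,\ul d_k .
\end{equation}
The matrix $M_k$ is nonnegative. By \eqref{fluid} it preserves work and maps $\ul x_k$ to $\ul x_{k+1}$. Rotate the labels so that $\hat\lambda_1>0$, and put $M:=M_N\cdots M_1$.

\begin{lemma}\label{contract}
For every $\ul y\in\mathbb R^N$ we have $M^n\ul y\to(\bv\cdot\ul y/\delta)\,\ul x_1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
This is Doeblin's argument. The vector $M_1\ul e_i$ has positive work, and hence a positive coordinate $j$. On nonnegative vectors $M_k$ decreases no coordinate other than the $k$-th. So if $j\geq2$, coordinate $j$ stays positive until $M_j$ acts, and $M_j$ makes the first coordinate positive because $d_{1,j}\geq\hat\lambda_1b_j>0$. Once positive, the first coordinate stays so under $M_2,\dots,M_N$. Hence the first row of $M$ is positive.

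Choose $\eta>0$ so small that $M':=M-(\eta/\bt_1)\,\ul e_1\bv^{\top}$ is nonnegative. Since $\bv^\top M'=(1-\eta)\bv^\top$, we have $\|M'\ul z\|\leq(1-\eta)\|\ul z\|$ in the norm $\|\ul z\|:=\sum_i\bt_i|z_i|$. The hyperplane $\bv\cdot\ul z=0$ is invariant under $M$, and on it $M=M'$, so there $M^n\ul z\to\ul 0$. Now take $\ul z=\ul y-(\bv\cdot\ul y/\delta)\,\ul x_1$ and use $M\ul x_1=\ul x_1$.
\end{proof}

By \eqref{motion}, $\ul\xi_1\equaldist M^n\ul\xi_1$ for every $n$. Letting $n\to\infty$ gives $\ul\xi_1\equaldist\Lambda\ul x_1$ with $\Lambda:=\bv\cdot\ul\xi_1/\delta$, and then $\ul\xi_k\equaldist\Lambda\ul x_k$ for all $k$. Let $\phi(\omega):=\E[e^{-\omega\Lambda}]$, which is continuously differentiable on $[0,\infty)$. Using \eqref{switch} once more,
\begin{equation}\label{collapse}
F_k(\ul s)\to\phi(\ul s\cdot\ul x_k),\qquad \bar F_k(\ul s)\to\phi(\ul s\cdot\ul x_{k+1}).
\end{equation}

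\paragraph{Step 3: The uniform factor.}
Let $\ul s\in(0,\infty)^N$, and put $\omega_0:=(\ul s+t\ul e_k)\cdot\ul x_k$ and $\omega_1:=\ul s\cdot\ul x_{k+1}$. By \eqref{fluid}, $\omega_0-\omega_1=\hat\gamma_k(ta_k-\ul s\cdot\ul d_k)$. For every $t\geq-s_k$ other than $\ul s\cdot\ul d_k/a_k$, relations \eqref{first} and \eqref{collapse} therefore give
\[
H_k(\ul s,t)\to\frac{\phi(\omega_1)-\phi(\omega_0)}{ta_k-\ul s\cdot\ul d_k}=-\hat\gamma_k\int_0^1\phi'\big((1-u)\omega_0+u\omega_1\big)\,du .
\]
The last expression is continuous in $t$, and $H_k(\ul s,t)\leq H_k(\ul s,0)\leq H_k(\ul s,-t)$ for $0<t\leq s_k$. Letting first $\rho\uparrow1$ and then $t\downarrow0$, we conclude that
\begin{equation}\label{uniform}
H_k(\ul s,0)\to-\hat\gamma_k\int_0^1\phi'\Big(\ul s\cdot\big((1-u)\ul x_k+u\ul x_{k+1}\big)\Big)\,du .
\end{equation}
This holds even when $\ul s\cdot\ul d_k=0$, which is the case needed next.

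\paragraph{Step 4: The Gamma factor.}
Take $\ul s=\theta\bv$ with $\theta>0$, and $t=0$. Then $\ul s\cdot\ul x_k=\theta\delta$ for all $k$, so $\bar F_k(\ul s)\to\phi(\theta\delta)$ and $H_k(\ul s,0)\to-\hat\gamma_k\phi'(\theta\delta)$. Put $v_k:=\E[(\bv\cdot\ul{\hat D}_k)^2]$. By \eqref{drift},
\[
\E\big[e^{-\eps\theta\,\bv\cdot\ul D_k}\big]-1=\eps^2\big(\theta b_k+\tfrac12\theta^2v_k\big)+o(\eps^2).
\]
Now sum \eqref{balance} over $k$ and divide by $\eps$. As the indices are cyclic, the left-hand side is $\eps^{-1}\sum_k(\bar F_k(\ul s)-F_{k+1}(\ul s))$, to which \eqref{switch} applies. Since $\ul s\cdot\ul{\hat\lambda}=\theta$ and $\sum_k\hat\gamma_kb_k=1$, the limit is
\begin{equation}\label{ode}
\theta r\,\phi(\theta\delta)=-\phi'(\theta\delta)\Big(\theta+\tfrac12\theta^2\sum_k\hat\gamma_kv_k\Big).
\end{equation}

It remains to evaluate the sum. Put $\bt_0=\Bt_0=0$. The variable $\bv\cdot\ul{\hat D}_k=\bv\cdot\ul{\hat A}(B_k)+\bt_{J_k}-\bt_k$ has mean zero, and $\Bt_k\equaldist B_k+\Bt_{J_k}$ with independent terms. Conditioning on $B_k$ and on $J_k$, respectively, gives
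\begin{align*}
v_k&=\Var[B_k]+\Var[\bt_{J_k}]+b_k\sum_i\hat\lambda_i\bt_i^{\,2},\\
\Var[\Bt_k]&=\Var[B_k]+\Var[\bt_{J_k}]+\sum_jp_{k,j}\Var[\Bt_j].
\end{align*}
Subtract, multiply by $\hat\gamma_k$, sum over $k$, and apply \eqref{traffic} with $y_i=\Var[\Bt_i]$:
\[
\sum_k\hat\gamma_kv_k=\sum_i\hat\lambda_i\bt_i^{\,2}+\sum_i\hat\lambda_i\Var[\Bt_i]=\sigma^2=2/\mu .
\]
With $\omega=\theta\delta$, equation \eqref{ode} now reads $r\phi(\omega)=-\big(1+\omega/(\delta\mu)\big)\phi'(\omega)$. Since $\phi(0)=1$,
\begin{equation}\label{gamma}
\phi(\omega)=\Big(1+\frac{\omega}{\delta\mu}\Big)^{-\alpha},\qquad
-\frac{\phi'(\omega)}{r}=\Big(1+\frac{\omega}{\delta\mu}\Big)^{-\alpha-1}=\E\big[e^{-\omega\Gamma}\big].
\end{equation}
This identifies $\Lambda$ and proves the assertion about $\ul X_k$.

\paragraph{Step 5: Proving Theorem \ref{main}.}
At time $\tau$ into service number $m+1$ of $V_k$, the queue-length vector is $\ul Z_m+\ul A(\tau)$. Hence \eqref{cycle} and $\E[C]=r/\eps$ give, for $\ul s\in(0,\infty)^N$,
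\[
\E\big[e^{-\eps\ul s\cdot\ul L}1_{\{K=k\}}\big]=\frac{H_k(\ul s,0)}{r}\;\E\int_0^{B_k}e^{-\eps\ul s\cdot\ul A(\tau)}\,d\tau .
\]
The last expectation tends to $b_k$ by dominated convergence. By \eqref{uniform} and \eqref{gamma},
\[
\E\big[e^{-\eps\ul s\cdot\ul L}1_{\{K=k\}}\big]\to\hat\rho_k\int_0^1\E\Big[e^{-\Gamma\,\ul s\cdot((1-u)\ul x_k+u\ul x_{k+1})}\Big]\,du,\qquad k=1,\dots,N.
\]
As $\P(K=0)=r/\E[C]=\eps\to0$, the continuity theorem for Laplace transforms completes the proof.\qed

\subsection*{Discussion}

Several ingredients are borrowed. For $t=0$, equation \eqref{balance} is Eisenberg's relation \cite{eisenberg}, adapted to routing. Boxma, Kella and Kosi\'nski \cite{bkk} use that relation to reach arbitrary epochs, as in Step 5, and to recover the work decomposition of Boxma and Groenendijk \cite{bg}. Equation \eqref{ode} can be read as the HT form of that decomposition. It says that length-biasing $\Lambda$ amounts to adding an independent exponential variable, a known characterisation of the Gamma distribution (see \cite{agk}). Second-order expansion of a stationary identity for exponential test functions is the method of \cite{bdm,hlm}. Counting the customers on the two sides of a gate separately is a familiar device in polling models. For gated service, the $M_k$ are the transposed factors of the mean offspring matrix in \cite{bmw,vdmei07}, which we need only at $\rho=1$.

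What is new, to our knowledge, is the way these pieces determine the limit. At a fixed load, the balance of work links two kinds of unknown distributions, those during visits and those at their endpoints. Steps 2 and 3 express their limits through $\phi'$ and $\phi$, so the balance becomes an equation for $\phi$ alone. This takes the place of Quine's theorem and of the computation of its parameters.

\section{Example: Two queues in tandem}\label{sect:example}

Let $N=2$ with gated service, $\lambda_2=0$ and $p_{1,2}=p_{2,0}=1$. Then $\hat\lambda_1=1/(b_1+b_2)$, and \eqref{xdef} gives $\ul x_1=\hat\lambda_1(1,0)$ and $\ul x_2=\hat\lambda_1(\hat\rho_1,1)$. Thus $\delta=1$ and $\sigma^2=\hat\lambda_1\E[(B_1+B_2)^2]$. Theorem \ref{main} yields
\[
(1-\rho)\ul L\limdist\hat\lambda_1\Gamma\times(1-\hat\rho_2U,\ U),
\]
where $\Gamma$ has shape $1+2r/\sigma^2$ and rate $2/\sigma^2$.

In this network $Q_2$ is empty whenever $V_1$ begins, so the embedded branching process has no immigrants of type 2. Quine's theorem as quoted in \cite{bmw} assumes positive mean immigration of every type, and so applies only after this type has been removed. The proof above needs no such adjustment.

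\section{Conclusions and suggestions for further research}\label{sect:concl}

We have derived the HT queue-length limit for roving server networks with Poisson arrivals from one balance equation, a contraction estimate and a first-order differential equation. The conjectures of \cite{bmw} on renewal arrivals, waiting times and path times are not proved here. Our argument uses the Poisson assumption to make the increment during each service or switch-over independent of the past. A natural next step is to add the residual interarrival times to the exponent in \eqref{balance}, as is done for generalised Jackson networks in \cite{bdm}.

\end{document}
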